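# Learning Sparse Block-Model Networks From Nodal Kernel-ARMA Features: The Unsynchronized Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel autoregressive-moving-average (K-ARMA) community detection, each node is summarized by a point of a Grassmannian that is computed from its own time series only. This paper determines, up to the constant in an exponent, how long the series must be for such features to reveal the network. The setting is a symmetric stochastic block model with $n$ nodes, constant mean degree above one, and edge weights bounded above and below. The dynamics are stable, linear, Gaussian and of first order, with known coefficients. No two nodes need to be observed at the same time, and nodes of different communities have identically distributed features. Nevertheless, with $\exp(C\sqrt{\log n})$ samples per node, polynomial-time algorithms recover the 2-core of the network up to an arbitrarily small fraction of errors, and detect communities everywhere above the Kesten–Stigum threshold. Conversely, suppose that nodes are recorded in independent sessions of $\exp(c\sqrt{\log n})$ samples, for a small constant $c$. Then no estimator beats chance on the communities, and any estimated list of $O(n)$ node pairs contains a vanishing fraction of the edges.

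## 1. Introduction

### 1.1. Background

Ye et al. [1] cluster networks whose nodes carry time series, with brain networks as the main application. For topology identification and community detection, they fit a K-ARMA model to each nodal series and cluster the resulting subspaces. They argue that no adjacency information has to be supplied, because it can be computed from these features.

This claim raises a basic question. Connectivity is normally inferred from correlations *between* nodes, whereas a nodal K-ARMA feature estimates a property of *one* node. Its population value would be the same if every node were recorded on a different day. Can such features reveal who is connected to whom? If so, how much data is needed?

The question also matters whenever a large system is probed one site at a time. It is hardest in symmetric models, where no community has a temporal signature of its own.

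### 1.2. Prior Art

With simultaneous recordings, a logarithmic observation time suffices to learn sparse linear networks under incoherence conditions [2]. Block-model communities can be estimated from network-wide dynamics [3, 4], and exact recovery from the sample covariance matrix was recently proved for degrees of at least logarithmic order [5]. Methods for partial recordings rely on observing pairs of nodes together [6, 7]. Study [7] also exhibits directed circuits that single-neuron sessions cannot distinguish.

Information carried by single nodes has been studied in spectral graph theory. Eigenvalues and angles, which are equivalent to exact closed-walk counts at every node, constrain the edges of a tree but need not determine it [8]. Studies [9, 10] ask what return times or walk counts at one node reveal. In shotgun assembly [11, 12], a graph is rebuilt from entire unlabeled neighborhoods. These works do not give a sample complexity for learning a sparse network from noisy nodal spectra.

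When the graph itself is observed, two symmetric communities can be detected exactly above the Kesten–Stigum (KS) threshold [13–15]. Detection above this threshold tolerates a small linear number of adversarial edge changes, for two communities [16] and for any fixed number [17].

Two ingredients are borrowed here: the robust detector of [17], and Aomoto's algebraic relation among diagonal Green functions of a tree [18]. The main new step is a quantitative converse of that relation in a random graph.

### 1.3. Contributions

The following results are proved for the model of Section 2.1.

**(i)** With $T\ge\exp(C_1\sqrt{\log n})$ samples per node, the K-ARMA features of [1] determine the 2-core up to $\varepsilon n$ errors, in polynomial time. The constant $C_1$ does not depend on $\varepsilon$. The kernel may be linear or Gaussian, and neither the weights nor the number of communities need to be known (Theorem 1).

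**(ii)** From the same features, and with known block-model parameters, communities are detected in polynomial time everywhere above the KS threshold (Theorem 2). For two communities, the detectable region is thus the same as when the adjacency matrix is given.

**(iii)** If nodes are recorded independently and $T\le\exp(c_1\sqrt{\log n})$, both tasks are impossible, even from the raw recordings (Theorem 3).

The critical length grows faster than any power of $\log n$ and slower than any power of $n$. Informally, a recording resolves about $\log T$ lags, each to about $\log T$ bits, while naming a neighbor takes about $\log n$ bits.

Section 2 introduces the model and the relation among nodal features. Section 3 presents the algorithms, and Section 4 the lower bound. Proofs are given in the appendices.

## 2. Nodal-Feature Extraction by Kernel-ARMA Modeling

### 2.1. The Network and Its Recordings

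Fix an integer $K\ge2$ and $a,b>0$. Set
$$d:=\frac{a+(K-1)b}{K},\qquad \theta:=\frac{a-b}{Kd},$$
and assume $d>1$. Nodes $i\in\{1,\dots,n\}$ receive independent uniform labels $\sigma_i\in\{1,\dots,K\}$. Given the labels, each pair is an edge of the graph $G$ independently, with probability $a/n$ if the labels agree and $b/n$ otherwise. The case $a=b$ is the Erdős–Rényi graph.

Edges receive i.i.d. weights $A_{ij}$ from a law on $[1,W]$, where $W$ is an integer. The case $W=1$ is the unweighted model. Let $s_i:=\sum_jA_{ij}$. Define $S_{ij}:=A_{ij}/\sqrt{s_is_j}$ on edges, and $S_{ij}:=0$ elsewhere. The network signal is the stationary solution of
$$\mathbf y_t=\mathbf B\mathbf y_{t-1}+\mathbf e_t,\qquad \mathbf B:=\alpha\mathbf I+\beta\mathbf S,\tag{1}$$
where the $\mathbf e_t$ are i.i.d. standard Gaussian vectors. The coefficients $\alpha,\beta>0$ are known, and $\alpha+\beta<1$. This is a block-model autoregression of the kind used in [4, 5], with a self-memory term.

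The recording $Y_i$ consists of $T$ consecutive samples of node $i$. The recordings are called *separate* if they come from independent runs of (1) on the same weighted graph. Only Section 4 assumes this. The positive results allow any dependence among the $Y_i$.

All model parameters stay fixed as $n\to\infty$, and constants may depend on them. The abbreviation w.h.p. means with probability tending to one.

### 2.2. From Grassmannian Features to Return Probabilities

Let $\kappa$ be the linear kernel or a Gaussian kernel of fixed bandwidth $\varsigma$. The simplest setting of [1, Alg. 1] suffices, namely $\texttt{Buff}=N=\tau_{\rm b}=\rho=1$ and $\tau_{\rm f}=T-m$. The feature of node $i$ is then the line $X_i\in\mathrm{Gr}(1,m)$ spanned by the vector with entries
$$\hat r_i(h):=\frac1{T-m}\sum_{t=1}^{T-m}\kappa\big(Y_i(t+h),Y_i(t)\big),\qquad h=1,\dots,m.\tag{2}$$

A few constants are needed. For $\xi\sim\mathrm{Poisson}(d)$, fix integers $\Delta$ and $L_0$ such that
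$$\mu:=\mathbb E[\xi\,1\{\xi<\Delta\}]>1,\qquad \mathbb E[\xi\,1\{\xi\ge L_0\}]<1.$$
Define
$$R:=\Big\lceil\sqrt{4(L_0+3)\log n/\log\mu}\,\Big\rceil,\quad m:=2R+2,\quad \delta:=(2W\Delta)^{-2R},\quad \eta:=100^{-R}\delta.\tag{3}$$

For a power series $f$, let $[z^k]f$ be its $k$th coefficient and $\|f\|:=\max_{k\le R}|[z^k]f|$. Define
$$g_i(z):=\sum_{k\ge0}(\mathbf S^{2k})_{ii}\,z^k.$$
For a non-isolated node, its coefficients are the even-step return probabilities of the weighted random walk started at $i$.

**Proposition 1.** There is a constant $C_1$ with the following property. If $T\ge\exp(C_1\sqrt{\log n})$, then a polynomial $\hat g_i$ of degree at most $R$ can be computed from $X_i$ alone, such that w.h.p. $\max_i\|\hat g_i-g_i\|\le\eta$.

*Proof.* See Appendix B.

### 2.3. A Relation That Identifies Neighbors

Call node $i$ *tree-like* if the nodes within distance $4R$ of $i$ induce a tree. Root this tree at $i$. Write $\mathcal T_x$ for the set consisting of a node $x$ and its descendants in this tree. A *branch* of $i$ is a set $\mathcal T_u$, where $u$ is a neighbor of $i$, called the root of the branch. A branch is *finite* if it does not reach distance $4R$.

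Let $\phi(w):=(\sqrt{1+4w}-1)/2=w-w^2+\cdots$, and fix an integer $M$. For a set $J$ of nodes with $i\notin J$, define the residual
$$\Psi_{i,J}(z):=g_i(z)\Big(1-\sum_{l=1}^M\frac{\nu_lz}{1-\lambda_lz}\Big)-1-\sum_{j\in J}\phi\big(\omega_j\,z\,g_i(z)g_j(z)\big).\tag{4}$$
It depends on parameters $\omega_j,\nu_l,\lambda_l$. The next statement is a form of Aomoto's relation [18].

**Proposition 2.** Let $i$ be tree-like and let $J$ be a set of its neighbors. Suppose that the branches of all other neighbors are finite, with at most $M$ nodes in total. Then $\|\Psi_{i,J}\|=0$ for $\omega_j=S_{ij}^2$ and suitable $\nu_l,\lambda_l\in[0,1]$.

*Proof.* See Appendix B.

A *template* is a choice of $\omega_j\in[1/M,1]$ and $\nu_l,\lambda_l\in[0,1]$, all of them multiples of $\eta$. There are polynomially many candidate sets $J$, while the available precision is only $n^{-o(1)}$. No single coefficient of (4) can therefore be expected to exclude the false candidates. They will be excluded by using fresh randomness from $R$ successive generations of the tree.

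For a non-root node $x$, let $Z_k(x)$ count the nodes $v$ that lie $k$ generations below $x$ and for which every node on the path from $x$ to $v$, except possibly $v$, has degree at most $\Delta$. Call $x$ *fertile* if
$$Z_k(x)\ge c_0\mu^k\qquad\text{for all }0\le k\le R.$$
The constant $c_0>0$ is fixed in Appendix A. Distances are graph distances in $G$, and $\operatorname{dist}(\emptyset,x):=\infty$.

**Proposition 3.** Fix integers $L$ and $M$. W.h.p., the following holds simultaneously for all $i$, $x$, $J$ and all templates. Suppose that:

- $i$ is tree-like, and $x$ is fertile with $1\le\operatorname{dist}(i,x)\le3M$;
- $|J|\le L$, at most $L_0$ elements of $J$ are non-neighbors of $i$, and $J\cap(\mathcal T_x\cup\{i\})=\emptyset$;
- $\|\Psi_{i,J}\|\le2\delta$.

Then $\operatorname{dist}(J,x)=\operatorname{dist}(i,x)-1$.

*Proof.* See Appendix C.

## 3. Network Clustering From Nodal Features

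### 3.1. Topology Identification

The *2-core* $H$ of $G$ is what remains after repeatedly deleting nodes of degree at most one. It contains every cycle and, since $d>1$, a positive fraction of the nodes. Some restriction of this kind is unavoidable. In the unweighted model, linearly many components are single edges, and separate recordings cannot pair their endpoints for any $T$.

Say that $J$ *explains* $i$ if some template gives a residual of norm at most $\delta$ when the estimates $\hat g$ are used in (4). Algorithm 1 first finds the nodes of the core. It then resolves nodes of small degree, and uses their answers to resolve nodes of larger degree.

> **Algorithm 1: Recovering the 2-core**
>
> **Input:** Features $X_1,\dots,X_n$. **Parameters:** Integers $L\ge L_0$ and $M$.
>
> 1. Compute the $\hat g_i$. Let $\hat V$ consist of the nodes that are not explained by any set of at most one node. Mark all of them unresolved.
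> 2. For $L$ rounds, process every unresolved $i\in\hat V$ in parallel:
>    - Let $P_i$ be the set of previously resolved nodes $j$ with $i\in J_j$. Skip $i$ if $|P_i|>L$.
>    - Search for sets $J\subset\hat V\setminus\{i\}$ that explain $i$ and satisfy $|J|\le L$ and $|J\setminus P_i|\le L_0$.
>    - If there is one, let $J_i$ be a smallest one and mark $i$ resolved.
> 3. Output the graph $\hat H$ with node set $\hat V$ and all edges $\{i,j\}$ such that $i$ is resolved and $j\in J_i$.

**Theorem 1.** Consider the model of Section 2.1, with $T\ge\exp(C_1\sqrt{\log n})$. For every $\varepsilon>0$ there are $L$ and $M$ such that, for all large $n$, Algorithm 1 satisfies
$$\mathbb E\big[\,|V(\hat H)\,\triangle\,V(H)|+|E(\hat H)\,\triangle\,E(H)|\,\big]\le\varepsilon n.$$

*Proof.* See Appendix D.

Since $C_1$ does not depend on $\varepsilon$, letting $L$ and $M$ grow slowly enough gives $o(n)$ errors.

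### 3.2. Community Detection

Put $\bar\sigma_i^c:=1\{\sigma_i=c\}-1/K$. The overlap of a score vector $\mathbf f\in[-1,1]^n$ with the labels is
$$\operatorname{ov}(\mathbf f,\sigma):=\max_c\Big|\frac1n\sum_if_i\,\bar\sigma_i^c\Big|.$$
An estimator *detects communities* if its expected overlap stays bounded away from zero. The following result is used as a black box.

**Robust detection [17, Thm. 1.2].** If $d\theta^2>1$, there are $\delta_0,\eta_0>0$ and a randomized polynomial-time algorithm with the following property. W.h.p. over $(G,\sigma)$, on any graph that differs from $G$ in at most $\delta_0n$ edges, its output has expected overlap at least $\eta_0$ with $\sigma$.

In [17], the output is a labeling $\hat\sigma$ for which $\sum_{c,c'}\big(\sum_i\bar\sigma_i^c\,(1\{\hat\sigma_i=c'\}-1/K)\big)^2$ has expectation of order $n^2$. The centered indicator of a uniformly chosen class of $\hat\sigma$ gives the form above.

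This detector expects a full block-model graph, so the trees outside the core are replaced by artificial ones. Let $q\in(0,1)$ solve $q=e^{-d(1-q)}$. A *dual tree* is a Galton–Watson tree with $\mathrm{Poisson}(dq)$ offspring. Since $dq<1$, its size has finite moments of all orders.

> **Algorithm 2: Detecting communities**
>
> **Input:** The graph $\hat H$. **Parameter:** An integer $M_1$.
>
> 1. Attach to each node $u$ of $\hat H$ an independent dual tree $\mathfrak t_u$ rooted at $u$.
> 2. Repeat $n$ times: with probability $q$ draw a dual tree $\mathfrak t$, and then add it as a new component with probability $1/|\mathfrak t|$.
> 3. Delete artificial nodes of degree at most one, or add isolated nodes, until there are $n$ nodes. Number them uniformly at random, and call the result $\tilde G$.
> 4. Run the robust detector on $\tilde G$ to obtain scores $f_v$.
> 5. For $u\in\hat V$ with $|\mathfrak t_u|\le M_1$, output $\hat f_u:=M_1^{-1}\sum_{v\in\mathfrak t_u}\theta^{\operatorname{dist}(u,v)}f_v$, with distances taken in $\mathfrak t_u$. Output $0$ for all other nodes.

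**Theorem 2.** Consider the model of Section 2.1, with $d\theta^2>1$ and $T\ge\exp(C_1\sqrt{\log n})$. For suitable constants $L,M,M_1$, Algorithms 1 and 2 detect communities.

*Proof.* See Appendix E.

Unlike the geodesic clustering of [1], these algorithms do not group features by similarity. They use algebraic relations among the features of adjacent nodes.

### 3.3. Computational Complexity

Computing all features takes $O(nmT)$ kernel evaluations. There are at most $(2/\eta)^{L+2M}=n^{o(1)}$ templates, and each node examines $O(n^{L_0})$ sets per round. Algorithm 1 therefore uses $n^{L_0+1+o(1)}$ arithmetic operations. The exponent depends only on $d$. Algorithm 2 adds one call to the robust detector and expected $O(n)$ further operations.

## 4. Limits of Short Recordings

**Theorem 3.** Consider the model of Section 2.1 with separate recordings $Y=(Y_i)_i$. There is $c_1>0$ such that the following holds whenever $T\le\exp(c_1\sqrt{\log n})$.

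**(i)** The mutual information satisfies $I(\sigma;Y)=o(n)$, and the expected overlap of every estimator tends to zero.

**(ii)** Every estimator $\hat E$ that lists $O(n)$ pairs of nodes satisfies $\mathbb E|\hat E\cap E(G)|=o(n)$.

*Proof.* See Appendix F.

For $K=2$, detection from $G$ itself is impossible when $d\theta^2\le1$ [13]. Separate recordings depend on the labels only through $G$. Theorems 2 and 3 thus give the following.

**Corollary.** Let $K=2$ and let the recordings be separate. If $(a-b)^2\le2(a+b)$, detection is impossible for every $T$. Otherwise, it is impossible for $T\le\exp(c_1\sqrt{\log n})$, and possible in polynomial time from the K-ARMA features for $T\ge\exp(C_1\sqrt{\log n})$.

## 5. Conclusions

In sparse symmetric block models with the linear dynamics (1), nodal K-ARMA features reveal almost all of the 2-core, and they reveal communities above the KS threshold. Cross-correlations are not needed. For separately recorded nodes, the necessary and sufficient recording length is $\exp(\Theta(\sqrt{\log n}))$.

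The constants $c_1$ and $C_1$ are not matched, and the results are asymptotic, with no claim about small networks. Directed networks and networks with many short cycles remain open, because Proposition 2 uses both symmetry and local tree structure.

## Appendix A. Local Structure of the Block Model

Let $\mathbb T$ be the Galton–Watson tree with $\mathrm{Poisson}(d)$ offspring, i.i.d. edge weights and a uniform root label. Labels are *broadcast*: a child keeps its parent's label with probability $a/(Kd)$, and takes each other label with probability $b/(Kd)$. The weighted tree is independent of the root label. If $v$ lies $k$ generations below $u$, then
$$\mathbb E[\bar\sigma_v^c\mid\sigma_u]=\theta^k\bar\sigma_u^c.\tag{A.1}$$
The extinction probability of $\mathbb T$ is $q$, and $\mathbb T$ conditioned on extinction is a dual tree. Three standard facts are used.

**(F1)** For $r=O(\sqrt{\log n})$, the labeled weighted balls of radius $r$ around two given nodes can be coupled with two independent copies of $\mathbb T$, cut at depth $r$, with failure probability $O(n^{-1/4})$.

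This is the usual breadth-first coupling [13]. Exploring a node after $k$ nodes have been found costs $O(k/n)$ in total variation. The two trees have more than $n^{1/3}$ nodes with probability at most $n^{-1/3+o(1)}$.

**(F2)** W.h.p., all degrees are at most $\log n$. The size of a ball of fixed radius has a bounded second moment.

**(F3)** The fraction of nodes in $H$ converges in probability to $\rho_2:=(1-q)(1-dq)$. This is the probability that the root of $\mathbb T$ has at least two infinite branches [19, §11].

For a non-root node $x$ of $\mathbb T$, the sequence $Z_k(x)$ is a branching process with bounded offspring of mean $\mu>1$. The martingale $Z_k/\mu^k$ is bounded in $L^2$, so its limit is positive with positive probability. Fix $c_0>0$ such that $\mathbb P(\inf_kZ_k/\mu^k\ge c_0)>0$.

Fix $L$. A branch of $i$ is *rich* if it contains $L+1$ fertile nodes within distance $M$ of $i$, none of which descends from another. Node $i$ is *$M$-regular* if:

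1. $i$ is tree-like, and $S_{ij}^2\ge1/M$ for all its neighbors $j$;
2. every branch of $i$ is rich or finite, and the finite branches have at most $M$ nodes in total;
3. $i\in H$ if and only if $i$ has at least two rich branches.

A rich branch has more than $R$ nodes. For large $n$, the two alternatives in condition 2 are therefore exclusive, and regularity persists when $M$ is replaced by a larger constant.

**Lemma 1.** $\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P(i\text{ is not }M\text{-regular})=0$.

*Proof.* In an infinite branch of $\mathbb T$, generation sizes tend to infinity almost surely. The nodes of a generation satisfy $\inf_kZ_k/\mu^k\ge c_0$ independently, with a fixed positive probability. Hence, almost surely, some generation contains $L+1$ such nodes. By (F1), conditions 1 and 2 fail with probability at most $\epsilon_M+o(1)$, where $\epsilon_M\to0$.

A finite branch contains no node of $H$. Under conditions 1 and 2, a node of $H$ therefore has at least two rich branches. By (F3), the event that conditions 1 and 2 hold and $i\in H$ has probability at least $\rho_2-\epsilon_M-o(1)$. By (F1), the larger event of having at least two rich branches has probability at most $\rho_2+o(1)$. So requiring condition 3 loses a further probability of at most $\epsilon_M+o(1)$. ∎

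**Lemma 2.** For large $n$, if $i\in H$ and all its neighbors are $M$-regular, and so is $i$, then its neighbors in $H$ are exactly the roots of its rich branches.

*Proof.* Roots of finite branches are not in $H$. Let $u$ be the root of a rich branch. Then $u$ has a branch pointing away from $i$ with more than $M$ nodes. Its branch through $i$ also has more than $M$ nodes, because $i$ has a second rich branch. Both are rich by condition 2, so $u\in H$. Finally, $H$ is an induced subgraph of $G$. ∎

## Appendix B. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The matrix $\mathbf B$ is symmetric, with norm at most $\varrho:=\alpha+\beta<1$. The autocovariance of node $i$ is
$$\gamma_i(h)=\sum_{l\ge0}(\mathbf B^{h+2l})_{ii},\qquad h\ge0.\tag{B.1}$$
Its spectral density, at frequency $\vartheta$, is a mixture of the functions $|1-\lambda e^{\mathrm i\vartheta}|^{-2}$ with $|\lambda|\le\varrho$. Hence the covariance matrix of $Y_i$ has its spectrum in $[1/4,(1-\varrho)^{-2}]$, for every graph.

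Condition on the weighted graph, and let $r_i(h):=\mathbb E\,\hat r_i(h)$. For the linear kernel, $r_i=\gamma_i$, and we set $\chi(r):=r$. For the Gaussian kernel,
$$r_i(h)=\big[1+2(\gamma_i(0)-\gamma_i(h))/\varsigma^2\big]^{-1/2},$$
and we set $\chi(r):=-r^{-2}$. By (B.1), $\gamma_i(h)-\gamma_i(h+2)=(\mathbf B^h)_{ii}$. Since $B_{ii}=\alpha$, both kernels give
$$(\mathbf B^h)_{ii}=\alpha\,\frac{\chi(r_i(h))-\chi(r_i(h+2))}{\chi(r_i(1))-\chi(r_i(3))},\qquad1\le h\le2R.\tag{B.2}$$
The right side is invariant under rescaling of $r_i$, so it can be evaluated on the line $X_i$. Its denominator equals $\alpha$ or $2\alpha/\varsigma^2$. In the Gaussian case, $r_i$ is also bounded away from zero. Thus (B.2) is Lipschitz near $r_i$, uniformly in $i$, $h$ and the graph.

The estimate $\hat r_i(h)$ is either a quadratic form in $Y_i$ with operator norm $O(1/T)$, or an $O(T^{-1/2})$-Lipschitz function of $Y_i$. The Hanson–Wright inequality or Gaussian concentration [20] gives
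$$\mathbb P\big(|\hat r_i(h)-r_i(h)|>T^{-1/3}\big)\le2\exp(-c'T^{1/3})$$
for a constant $c'>0$. This survives a union bound over $i$ and $h$.

Define $\hat g_i$ by inserting the estimates from (B.2) into
$$(\mathbf S^h)_{ii}=\beta^{-h}\sum_{l=0}^h\binom hl(-\alpha)^{h-l}(\mathbf B^l)_{ii}.$$
The resulting error is $O\big(((1+\alpha)/\beta)^{2R}\,T^{-1/3}\big)$. By (3), this is at most $\eta$ when $C_1$ is large enough. ∎

**Proof of Proposition 2.** Replace $\mathbf S$ by its principal submatrix on the ball of radius $4R$ around $i$. This does not change the coefficients of order at most $R$ of $g_i$, or of $g_j$ for a neighbor $j$.

Let $\boldsymbol\Gamma:=(\mathbf I-\zeta\mathbf S)^{-1}$, as a formal power series, and let $z=\zeta^2$. A tree has no odd closed walks, so $\Gamma_{jj}=g_j$. For a neighbor $j$, put $F_j:=\zeta S_{ij}\Gamma_{ij}$. The $(i,i)$ entry of $(\mathbf I-\zeta\mathbf S)\boldsymbol\Gamma=\mathbf I$ reads
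$$g_i-1=\sum_{j\sim i}F_j.\tag{B.3}$$

The inverse of the $2\times2$ block of $\boldsymbol\Gamma$ on $\{i,j\}$ is a Schur complement of $\mathbf I-\zeta\mathbf S$. Its off-diagonal entry is $-\zeta S_{ij}$, because the edge is the only path between $i$ and $j$. Hence $\Gamma_{ij}=\zeta S_{ij}(g_ig_j-\Gamma_{ij}^2)$, that is,
$$F_j+F_j^2=S_{ij}^2\,z\,g_ig_j.$$
Since $F_j$ has no constant term, $F_j=\phi(S_{ij}^2zg_ig_j)$. Use this expression for $j\in J$.

For any other neighbor $j$, let $\mathbf S'$ be the principal submatrix on its branch. Solving the equations indexed by that branch gives
$$F_j=g_i\,z\,S_{ij}^2\,[(\mathbf I-\zeta\mathbf S')^{-1}]_{jj}.$$
The last factor is even in $\zeta$, and $\mathbf S'$ has its spectrum in $[-1,1]$. By the spectral theorem, $F_j/g_i$ is a sum of $|\mathcal T_j|$ terms $\nu z/(1-\lambda z)$ with $\nu,\lambda\in[0,1]$. Substitution into (B.3) proves the claim. ∎

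## Appendix C. Proof of Proposition 3

Condition on the labels. Fix $i$, $x$, and the set $J'$ of the at most $L_0$ non-neighbors in $J$. There are $O(n^{L_0+2})$ such choices.

**Exploration.** Work first with distances in $G-x$. Reveal all edges and weights at the nodes within distance $R+1$ of $\{i\}\cup J'$, including their edges to $x$. Let $U$ be the set of nodes within distance $R+2$.

The neighbors of $i$ are now known. Complete $J'$ to $J$ by adding some of them, and choose a template. If $i$ has degree at most $\log n$, there are $n^{o(1)}$ ways to do so. Fix one.

Put $V_0:=\{x\}$. At stage $k=0,1,\dots$, reveal the edges and weights between $V_k$ and the nodes outside $U\cup V_0\cup\dots\cup V_k$. Let $V_{k+1}$ be the set of new endpoints. For $v\in V_k$, let $\xi_v$ be the total weight of its new edges. Let $\mathcal F_k$ be the information available just before stage $k$.

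The pairs examined at stage $k$ have not been examined before. Given $\mathcal F_k$, the variables $(\xi_v)_{v\in V_k}$ are therefore independent. If at most $n/2$ nodes have been used, then for a constant $c'>0$,
$$\mathbb P(\xi_v=0\mid\mathcal F_k)\ge c',\qquad\mathbb P(\xi_v\ge1\mid\mathcal F_k)\ge c'.\tag{C.1}$$

Let $\mathcal E$ be the event that all degrees are at most $\log n$, the hypotheses of the proposition hold, and its conclusion fails.

On $\mathcal E$, a path that enters $\mathcal T_x$ while avoiding $x$ must enter at distance $4R$ from $i$. Thus $U$ misses the first $R+1$ generations below $x$. It follows that, for $k\le R$, the set $V_k$ is the $k$th generation below $x$. For $v\in V_k$,
$$s_v=w_v+\xi_v,$$
where $w_v$ is the weight of the parent edge and is known in $\mathcal F_k$. Moreover, a node within distance $R$ of $J\cup\{i\}$ either had all its edges revealed initially, or belongs to one of these generations.

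**The dependence on one generation.** Expanding (4) gives, for $h\ge1$,
$$[z^h]\Psi_{i,J}=[z^h]g_i-\sum_{j\in J}\omega_j[z^{h-1}]g_j+\Pi_h.\tag{C.2}$$
Here $\Pi_h$ is a polynomial in the coefficients of $g_i$ of order below $h$, and in those of the $g_j$ of order below $h-1$.

Let $j\in J\cup\{i\}$ and $h\le R$. On $\mathcal E$, a closed walk of length $2h$ from $j$ reaches $V_k$ only if $h\ge\operatorname{dist}(j,x)+k$. For smaller $h$, the coefficient $[z^h]g_j$ is determined by $\mathcal F_k$. In the case of equality, the only additional walks follow a geodesic to some $v\in V_k$ and return. For $\operatorname{dist}(j,x)\le3M$ this geodesic is unique, and the walk has weight $\prod_eS_e^2$, with the product taken over its edges. That weight is a positive $\mathcal F_k$-measurable number divided by $w_v+\xi_v$.

Set
$$\ell:=\min\{\operatorname{dist}(i,x),\ \operatorname{dist}(J,x)+1\}\le3M.$$
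On $\mathcal E$, this number is known after the initial exploration. Apply (C.2) with $h=k+\ell$, for $0\le k\le R-3M$. There are $\mathcal F_k$-measurable numbers $\Phi_k$ and $\Lambda_v$ such that, on $\mathcal E$,
$$[z^{k+\ell}]\Psi_{i,J}=\Phi_k+\sum_{v\in V_k}\frac{\Lambda_v}{w_v+\xi_v}.\tag{C.3}$$

On $\mathcal E$, the two numbers in the definition of $\ell$ are different. Hence the sum in (C.3) comes either from $g_i$ alone, or only from the elements of $J$ nearest to $x$. In the second case all contributions have the same sign. In neither case is there cancellation.

If $v$ is counted by $Z_k(x)$, then
$$|\Lambda_v|\ge M^{-1}(W\log n)^{-6M}(W\Delta)^{-2k}>10W^2\delta\tag{C.4}$$
for large $n$. The last inequality holds because $4^R$ exceeds every fixed power of $\log n$. By fertility, (C.4) holds for at least $c_0\mu^k$ nodes $v$.

**Anti-concentration.** Let $\mathcal E_k\in\mathcal F_{k+1}$ be the event that:

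- at most $n/2$ nodes were used before stage $k$;
- at least $c_0\mu^k$ of the $|\Lambda_v|$ exceed $10W^2\delta$;
- the right side of (C.3) has modulus at most $2\delta$.

On $\mathcal E$, the exploration uses $(\log n)^{O(R)}=n^{o(1)}$ nodes. Hence $\mathcal E\subset\bigcap_{k\le R-3M}\mathcal E_k$.

The Kolmogorov–Rogozin inequality [21] has the following consequence. Consider independent real random variables, $N$ of which put mass at most $1-c'$ on every interval of a given length. Then their sum puts mass $O((c'N)^{-1/2})$ on every interval of that length.

If $|\Lambda_v|>10W^2\delta$, the value of $\Lambda_v/(w_v+\xi_v)$ at $\xi_v=0$ differs by more than $4\delta$ from each value with $\xi_v\ge1$. The first two conditions in $\mathcal E_k$ are $\mathcal F_k$-measurable. By (C.1), therefore, $\mathbb P(\mathcal E_k\mid\mathcal F_k)\le C'\mu^{-k/2}$ for a constant $C'$. Multiplying over $k$ and using (3),
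$$\mathbb P(\mathcal E\mid\mathcal F_0)\le\mu^{-R^2/4+O(R)}\le n^{-L_0-3+o(1)}.$$
A union bound over the $n^{L_0+2+o(1)}$ choices, together with (F2), completes the proof. ∎

## Appendix D. Proof of Theorem 1

The graph $\hat H$ has at most $Ln$ edges, and $\mathbb E|E(G)|^2=O(n^2)$. Events of probability $o(1)$ thus contribute $o(n)$ to the expected error. Assume from now on that the conclusions of Propositions 1 and 3 hold.

**Step 1: Stability of the test.** Truncate each $g_j$ at order $R$, which does not change $\|\Psi_{i,J}\|$. All coefficients of $g_j$ and $\hat g_j$ lie in $[-2,2]$. On the disc $|z|\le1/50$, the arguments of $\phi$ in (4) then have modulus below $1/8$.

Changing all coefficients and parameters by at most $\eta$ therefore changes the residual by $O(\eta)$ on this disc. By Cauchy's estimate, its norm changes by $O(50^R\eta)=o(\delta)$. Hence $\|\Psi_{i,J}\|\le2\delta$ whenever $J$ explains $i$.

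For an $M$-regular node $i$, let $J_i^*$ be the set of roots of its rich branches. If $|J_i^*|\le L$, rounding up the parameters of Proposition 2 shows that $J_i^*$ explains $i$.

**Step 2: An $M$-regular node lies in $\hat V$ if and only if it lies in $H$.** If $i\notin H$, then $|J_i^*|\le1$, so $i\notin\hat V$.

If $i\in H$ and $|J|\le1$, some rich branch misses $J$. A fertile node $x$ of that branch, within distance $M$ of $i$, satisfies $\operatorname{dist}(J,x)>\operatorname{dist}(i,x)$. By Proposition 3, $J$ does not explain $i$.

**Step 3: Explanations contain the true neighbors.** Let $M_0\le M$. Call $i$ *sound* if it is $M_0$-regular and all nodes within distance $2M_0$ are $M$-regular. Let $i\in H$ be sound. By Lemma 2 and Step 2, $J_i^*$ is its neighbor set in $H$, and $J_i^*\subset\hat V$.

Suppose that $J\subset\hat V$ explains $i$, has at most $L$ elements, and contains at most $L_0$ non-neighbors. The claim is that $J_i^*\subset J$.

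Take $u\in J_i^*$. Its branch has $L+1$ fertile nodes within distance $M_0$ of $i$, with disjoint descendant sets. One of them, $x$, satisfies $\mathcal T_x\cap J=\emptyset$. Proposition 3 gives $j\in J$ with $\operatorname{dist}(j,x)=\operatorname{dist}(i,x)-1$. This node lies in the branch of $u$, within distance $2M_0$ of $i$.

Thus $j$ is $M$-regular and belongs to $\hat V$. By Step 2, it has at least two rich branches, and one of them points away from $i$. That branch contains a fertile node $x'$ with $\mathcal T_{x'}\cap J=\emptyset$ and $\operatorname{dist}(i,x')\le3M$. Proposition 3 now gives
$$\operatorname{dist}(i,x')-1=\operatorname{dist}(J,x')\le\operatorname{dist}(j,x')=\operatorname{dist}(i,x')-\operatorname{dist}(i,j).$$
Hence $\operatorname{dist}(i,j)=1$, so $j=u$. This proves the claim.

**Step 4: Errors spread by a bounded factor.** Let $\mathcal B_0$ be the set of unsound nodes. Obtain $\mathcal B_k$ from $\mathcal B_{k-1}$ by adding $J_j$ for every $j\in\mathcal B_{k-1}$ that is resolved by round $k$. Then $|\mathcal B_L|\le(L+1)^L|\mathcal B_0|$.

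A node $i\notin\mathcal B_{k-1}$ that is resolved in round $k$ receives $J_i=J_i^*$. To see this, use induction on $k$. Let $j\in P_i$ have been resolved in round $k'<k$. Then $j\notin\mathcal B_{k'-1}$, since otherwise $i\in\mathcal B_{k'}$. By induction, $j$ is a neighbor of $i$.

Every set found for $i$ therefore has at most $L_0$ non-neighbors, and contains $J_i^*$ by Step 3. If any set is found, then $J_i^*$ also meets the search constraints and explains $i$. So it is the unique smallest choice.

**Step 5: Most nodes are resolved.** Call a node *heavy* if its degree exceeds $L_0$. Consider $i\in H$ such that:

- no path of $L$ heavy nodes starts at $i$;
- every node within distance $L$ of $i$ has degree at most $L$;
- no node within distance $L$ of $i$ belongs to $\mathcal B_L$.

Root the ball at $i$. Let $h(v)$ be the number of nodes in the longest downward path of heavy nodes starting at $v$, with $h(v)=0$ if $v$ is not heavy. Consider nodes $v\in H$ all of whose strict ancestors are heavy. Each of them is resolved correctly by round $h(v)+1$.

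Indeed, if $h(v)=0$, then $|J_v^*|\le L_0$ and the first round suffices. Otherwise, by induction, the children of $v$ in $H$ are resolved correctly by round $h(v)$. Then $J_v^*\setminus P_v$ contains at most the parent of $v$, and the next round suffices. Since $h(i)\le L-1$, node $i$ is resolved correctly.

**Step 6: Choice of parameters.** In $\mathbb T$, the first condition of Step 5 fails with probability at most $d\,(\mathbb E[\xi1\{\xi\ge L_0\}])^{L-2}$. The second fails with probability $O(d^L\,\mathbb P(\xi\ge L))$. Both bounds tend to zero as $L\to\infty$, and (F1) transfers them to $G$. At most $L^{L+1}|\mathcal B_L|$ nodes meet the second condition but fail the third.

Choose $L$ first, then $M_0$, then $M$. By Lemma 1, (F2) and Cauchy–Schwarz, $\mathbb E|\mathcal B_0|/n$ can be made as small as desired for the given $L$.

There are at most $|\mathcal B_0|$ node errors and at most $L|\mathcal B_L|$ false edges. Each missed edge is incident to a node that fails Step 5. The expected fraction of such nodes is arbitrarily small. By Cauchy–Schwarz, so is their expected total degree divided by $n$. The total expected error is thus at most $\varepsilon n$ for large $n$. ∎

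## Appendix E. Proof of Theorem 2

Apply Theorem 1 with a small $\varepsilon$. For the analysis only, give $\tilde G$ labels $\tilde\sigma$ as follows. Nodes of $\hat V$ keep their true labels, roots of the added components get uniform labels, and labels are broadcast down the artificial trees.

**Step 1: The artificial trees have the right frequencies.** Deleting the edges of $H$ from $G$ leaves one tree hanging from each core node, together with the tree components of $G$.

By Lemmas 1 and 2, for all but $o(n)$ core nodes in expectation, the hanging tree consists of the node and its finite branches. In $\mathbb T$, Poisson thinning shows that the finite branches of the root are independent of the infinite ones, and form a dual tree. Fact (F1) controls the mean and variance of the corresponding counts. The following limits therefore hold in probability, for every finite labeled tree $\mathfrak t$.

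- The number of core nodes carrying $\mathfrak t$, divided by $n$, tends to $\rho_2$ times the probability of $\mathfrak t$ under the dual law with a uniform root label and broadcast labels.
- The number of components isomorphic to $\mathfrak t$, divided by $n$, tends to $\mathbb P(\mathbb T\cong\mathfrak t)/|\mathfrak t|$, with roots ignored.

If steps 1 and 2 of Algorithm 2 are applied to $H$, the artificial trees have the same limiting frequencies, by the law of large numbers. Weighted by size, these frequencies sum to
$$\rho_2/(1-dq)+q=1.$$
This is also the limiting total size, divided by $n$, of each collection. So the true and artificial trees can be paired isomorphically, except for trees of expected total size $o(n)$.

**Step 2: Coupling with a block model.** Draw a preliminary artificial family $(\mathfrak t'_u)_{u\in V(H)}$. Choose a label-preserving permutation $\pi_0$ of $V(H)$ that realizes the pairing, so that the true tree at $\pi_0(u)$ is paired with $\mathfrak t'_u$. Let $\pi$ be an independent uniform label-preserving permutation of $V(H)$.

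Set $\mathfrak t_u:=\mathfrak t'_{\pi(u)}$. Given the network, the labels and the recordings, this family still has the law prescribed by Algorithm 2.

Form $G^\circ$ from $G$ by moving the true tree at $\pi_0\pi(u)$ to $u$, for every core node $u$. Such moves preserve the core and the number of edges between each pair of communities. Hence they preserve the probability of the labeled graph. Since $\pi_0\pi$ is uniform given $(G,\sigma)$, the pair $(G^\circ,\sigma)$ has the block-model law.

Using $\hat H$ instead of $H$, and adjusting the size in step 3, changes $O(\varepsilon n)+o(n)$ nodes and edges in expectation. There is thus a bijection between the nodes of $\tilde G$ and $G^\circ$ under which the expected number of differing edges and labels is $O(\varepsilon n)+o(n)$. Transporting the uniform numbering of $\tilde G$ along this bijection preserves the block-model law.

By Markov's inequality and the robust detection theorem, for small $\varepsilon$ and large $n$,
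$$\mathbb E\operatorname{ov}(\mathbf f,\tilde\sigma)\ge\eta_0/2.\tag{E.1}$$

**Step 3: Returning to the real nodes.** Condition on everything except the artificial labels. The scores $\mathbf f$ were computed without these labels, so they still follow the broadcast law. By (A.1), the conditional mean of $\sum_vf_v(1\{\tilde\sigma_v=c\}-1/K)$ is
$$\sum_{u\in\hat V}\bar\sigma_u^c\sum_{v\in\mathfrak t_u}\theta^{\operatorname{dist}(u,v)}f_v.$$
Its conditional variance is at most the sum of the squared sizes of the artificial trees, which has expectation $O(n)$. Replacing the sum by its conditional mean therefore changes (E.1) by $o(1)$.

Each inner sum has modulus at most $|\mathfrak t_u|$. Choose $M_1$ so that $\mathbb E[|\mathfrak t|\,1\{|\mathfrak t|>M_1\}]\le\eta_0/4$ for a dual tree $\mathfrak t$. Then $\hat{\mathbf f}\in[-1,1]^n$, and
$$\mathbb E\operatorname{ov}(\hat{\mathbf f},\sigma)\ge\frac{\eta_0}{4M_1}-o(1).\qquad∎$$

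## Appendix F. Proof of Theorem 3

Samples can be discarded, so take $T=\lfloor\exp(c_1\sqrt{\log n})\rfloor$. For two laws $\mathbb P,\mathbb P'$ and an event $\mathcal A$, the data-processing inequality gives
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(\mathcal A))}.\tag{F.1}$$

**Step 1: Few kinds of recording can be told apart.** Recall that $\varrho=\alpha+\beta$, and let $h_0:=\lceil3\log T/\log(1/\varrho)\rceil$. Define the *type* of node $i$ by
$$\psi_i:=\big(\lfloor T^3(\mathbf B^h)_{ii}\rfloor\big)_{1\le h\le h_0}.$$
The number of possible types is $Q\le(T^3+1)^{h_0}=\exp(O(\log^2T))$. Choose $c_1$ so that $Q\le n^{1/8}$ for large $n$.

Consider two nodes of the same type, possibly in different networks. By (B.1), their autocovariances differ by $O(h_0T^{-3})$ at every lag. The covariance matrices of their recordings then differ by $O(1/T)$ in Frobenius norm. These matrices have spectrum in $[1/4,(1-\varrho)^{-2}]$, so the divergence between the two Gaussian laws is $O(T^{-2})$.

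Fix one such law for each attainable type. Let $\mathbb P'$ be the modified model in which each $Y_i$ is drawn independently from the law of its type. Because the true recordings are separate,
$$\mathrm{KL}(\mathbb P\|\mathbb P')=O(n/T^2)=o(n).\tag{F.2}$$
Under $\mathbb P'$, the recordings depend only on $\psi$. Hence (F.2) also gives $I(\sigma;Y\mid\psi)=o(n)$ under $\mathbb P$.

**Step 2: Communities.** Let $N_s$ be the number of nodes of type $s$, and $N_{s,c}$ the number of those with label $c$. A type depends only on the weighted ball of radius $h_0$. In $\mathbb T$, this ball is independent of the root label. By (F1),
$$\mathbb E\sum_s\Big(N_{s,c}-\frac{N_s}K\Big)^2=\sum_{i,j}\mathbb E\big[1\{\psi_i=\psi_j\}\,\bar\sigma_i^c\bar\sigma_j^c\big]=O(n^{7/4}).$$
By Cauchy–Schwarz,
$$\mathbb E\sum_{s,c}|N_{s,c}-N_s/K|=O(Q^{1/2}n^{7/8})=o(n).\tag{F.3}$$

The pairs $(\psi_i,\sigma_i)$ are exchangeable. Given $\psi$ and all the counts $N_{s,c}$, the labeling is therefore uniform among the compatible ones.

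A multinomial coefficient with total $N$ and frequency vector $p$ is at least $(N+1)^{-K}e^{N\operatorname{Ent}(p)}$, where $\operatorname{Ent}$ denotes entropy. Also, $\log K-\operatorname{Ent}(p)\le K\sum_c|p_c-1/K|$. Together with (F.3), these bounds give
$$\operatorname{Ent}(\sigma\mid\psi)\ge\mathbb E\sum_s\log\frac{N_s!}{\prod_cN_{s,c}!}\ge n\log K-o(n).$$
Consequently,
$$I(\sigma;Y)\le I(\sigma;\psi)+I(\sigma;Y\mid\psi)=o(n).$$

If $\sigma$ and $Y$ were independent, Hoeffding's inequality would bound the probability of an overlap above $\varepsilon$ by $2Ke^{-2\varepsilon^2n}$. Applying (F.1) with that product law as the reference proves part (i).

**Step 3: Edges.** Let $\mathcal A$ be the event that all degrees are at most $\log n$ and $|\hat E\cap E(G)|\ge\varepsilon n$. Work under $\mathbb P'$, and condition on $\psi$ and $\hat E$. The law of $G$ is then invariant under permutations that preserve types. So $G$ may be replaced by its image under an independent uniform permutation $\pi$ of this kind.

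Discard the nodes whose type has fewer than $\sqrt n$ members, and those lying in more than $n^{1/4}$ pairs of $\hat E$. This removes $O(n^{3/4})$ nodes, which on $\mathcal A$ touch $o(n)$ edges. Let $\hat E'$ consist of the remaining pairs. On $\mathcal A$, greedy selection finds
$$k:=\lceil\varepsilon n/(4\log n)\rceil$$
disjoint edges of the graph inside $\hat E'$.

Fix $k$ disjoint edges before the permutation is applied. Only edges whose endpoints belong to the large type classes can be mapped into $\hat E'$. There are at most $\prod_{\{u,v\}}N_{\psi_u}n^{1/4}$ type-preserving ways to map them there, where $u$ is one chosen endpoint of each edge.

Since $N(N-1)\cdots(N-l+1)\ge(N/e)^l$, each way has probability at most $\prod_{\{u,v\}}e^2/(N_{\psi_u}N_{\psi_v})$. The probability that all $k$ edges land in $\hat E'$ is thus at most $(e^2n^{-1/4})^k$. A union bound gives, for large $n$,
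$$\mathbb P'(\mathcal A)\le\binom{\lceil n\log n\rceil}{k}\big(e^2n^{-1/4}\big)^k\le n^{-k/5}\le e^{-\varepsilon n/20}.$$
By (F.1) and (F.2), $\mathbb P(\mathcal A)\to0$. Since $|\hat E|=O(n)$, degrees are at most $\log n$ w.h.p., and $\varepsilon$ is arbitrary, part (ii) follows. ∎
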